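# Properly Learning Fallible Deterministic Finite Automata

Claude

*Autonomous unpublished manuscript*

**Keywords:** Proper PAC Learning, Membership Queries, Persistent Errors, Fallible Expert, Deterministic Finite Automata

## 1. Introduction

An engineer must document the control logic of an old device. All that remains of it is an archive in which she can look up its verdict on any input sequence. Many entries are wrong, and looking one up twice does not help. She wants a model that is more accurate than the archive. She also wants it to be no more complicated than the device was. A model with a million states may predict a ten-state controller very well, but it does not document it.

Ron and Rubinfeld [20] solved the first half of this problem. Their target is a Deterministic Finite Automaton (DFA) with $n$ states, and the learner knows a bound $n_b\ge n$. An expert answers membership queries. It errs on each string independently, with a fixed probability that is at most $1/2-\gamma$, and it never changes an answer. In polynomial time, their algorithm finds a DFA with error at most $\epsilon$ under the uniform distribution on strings of length at most $L$. However, their bound on the number of states of this DFA exceeds $n_b^7/(\epsilon^2\gamma^4)$. They point out that minimization leaves at most $n$ states in favorable cases, but they have no general way to ensure this.

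In this paper we solve the second half. We give a polynomial time algorithm whose hypothesis has **at most $n$ states**, whatever the values of $\epsilon$, $\gamma$ and $n_b$. This is the size that Angluin's algorithm [1] achieves with an expert who never errs, and it cannot be lowered. The algorithm uses no equivalence queries and no label that is known to be correct.

The bound holds in a more general setting than that of [20]. (1) The error probability may vary arbitrarily from string to string, as long as it is at most $1/2-\gamma$. (2) The input distribution may be arbitrary, provided that we do not count mistakes on *heavy* strings, whose individual probability exceeds an inverse polynomial threshold. The uniform distribution has no heavy strings once $L$ is a large enough multiple of the logarithm of the other parameters. The exemption is necessary: fitting the heavy strings with a small automaton is NP-hard even if their correct labels are supplied. We make no claim of practicality. The degree of our polynomial, and hence the constant in the condition on $L$, is much larger than in [20].

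The difficulty is that correcting *most* answers does not control the size of the hypothesis. A learner identifies states by asking about atypical strings, and a single wrong answer can create a spurious state. We therefore extract from the expert two oracles that, with good probability, make *no* error during a run. The first gives a coarse *color* of the state reached by any string. The second gives the labels of the continuations of a few randomly chosen strings, called *anchors*. Our hypothesis tracks colors until it meets the color of a state found from an anchor, and from then on it tracks labels. Its two parts represent disjoint sets of target states, so together they have at most $n$ states.

## 2. Related Results

Angluin [1] learns DFAs from error-free membership queries and counterexamples, using hypotheses that never have more states than the target. Without membership queries, finding a consistent DFA whose size is within any polynomial of the optimum is NP-hard [19].

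Angluin and Laird [3] asked what happens when queries are noisy. If the noise is drawn afresh at each query, repetition removes it [21]. For persistent random errors, the closest result to ours is that of Ron and Rubinfeld [20]. They also ask about errors that depend on the string and about other input distributions.

Other work on faulty answers relies on a correct equivalence oracle. Bshouty and Owshanko [8] learn DFAs when answers are missing at random, in the model of Angluin and Slonim [4]. A bounded number of malicious answers is handled in [2] and [6]. These algorithms end with the target itself. Replacing their equivalence queries by sampling, however, requires correct labels and may stop them at an intermediate hypothesis. Experimental and applied work on noisy automata learning includes [9], [12] and [16]. We know of no earlier polynomial time algorithm that guarantees a hypothesis of the target's size in the model of [20].

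Several of our ingredients are borrowed. Comparing two prefixes by their rate of disagreement on many suffixes is the basic test of [20]. Our signatures are rows of Angluin's observation table [1]. The division of the hypothesis into two parts resembles the division into kernel and preamble in hyper-minimization [5]. The convex program of Section 6.1 and its analysis follow work on clustering in random and semirandom graphs [10], [11], [14]. Choosing a threshold at random, so that approximate comparisons become exact, is a standard device; see for example [15]. The new steps are the use of random anchors to obtain an exact oracle, and the construction that joins the two oracles without adding states.

## 3. Preliminaries

The target is a DFA $A$ with a set $Q$ of $n$ states over an alphabet $\Sigma$, where $|\Sigma|\ge2$. We may take $A$ to be minimal. Write $[u]$ for the state reached by the string $u$, and $\lambda$ for the empty string. Let $f(u)=1$ if $A$ accepts $u$, and $f(u)=-1$ otherwise. A string *separates* two states if it is accepted from exactly one of them.

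The learner receives $n_b\ge n$, a length $L\ge 1$, and rational numbers $0<\epsilon,\delta\le1$ and $0<\gamma\le1/2$. It can draw unlabeled strings from an unknown distribution $D$ on strings of length at most $L$. The uniform distribution on these strings is denoted by $D_L$. The learner may query the expert on any string.

**Definition.** Every string is *marked* independently with probability $1/2-\gamma$. Put $\xi(w)=-1$ if $w$ is marked and $\xi(w)=1$ otherwise. A **fallible expert** is a function $\mathcal E:\Sigma^*\to\{-1,1\}$ that equals $f$ on all unmarked strings. Its other values are arbitrary and may depend on all the marks. The marks and the expert are independent of the learner's sample and coin tosses.

Thus $\mathbb E\,\xi(w)=2\gamma$ and $f(w)\mathcal E(w)\ge\xi(w)$. The definition covers an expert that errs on each $w$ independently with probability $\eta(w)\le1/2-\gamma$. To see this, mark its errors, and mark each other string independently with the probability needed to bring the total to $1/2-\gamma$. The model of [20] is the case of constant $\eta(w)$.

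**Definition.** A string $w$ is **$\mu$-light** if $D(w)\le\mu$, and **heavy** otherwise. An automaton is **$(\epsilon,\mu)$-good** if the $\mu$-light strings on which it differs from $A$ have total probability at most $\epsilon$.

**Definition.** A **list** is a nonempty finite sequence of strings, with repetitions allowed. It is **$\rho$-spread** if no string fills more than a $\rho$ fraction of its positions.

For a list $W$, let $uW$ and $Wv$ be the lists obtained by attaching $u$ before, or $v$ after, each entry. If $W$ is $\rho$-spread, then so are $uW$ and $Wv$.

We use two standard inequalities. The first is due to McDiarmid [18].

**Inequality 1.** *Let $\Phi$ be a function of finitely many independent variables, such that changing the $i$th variable changes $\Phi$ by at most $c_i$. Then for $t>0$,*
$$\Pr[\Phi\ge\mathbb E\Phi+t]\le\exp\Big(-2t^2\Big/\sum_i c_i^2\Big).$$
*In particular, an average of $N$ independent 0/1 variables deviates from its mean by $t$ or more in a given direction with probability at most $e^{-2t^2N}$.*

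For real matrices, $\langle B,C\rangle=\sum_{i,j}B_{ij}C_{ij}$. We write $\|B\|$ for the largest singular value, $\|B\|_*$ for the sum of the singular values, and $\|B\|_1$ for the sum of the absolute values of the entries.

**Inequality 2.** *For real matrices $B$ and $C$ of the same shape,*
$$|\langle B,C\rangle|\le\|B\|\,\|C\|_*,\qquad \|B\|_*^2\le\operatorname{rank}(B)\,\langle B,B\rangle,\qquad \|B\|^4\le\operatorname{tr}\big((BB^{\mathsf T})^2\big).$$

## 4. Building an automaton from two infallible oracles

There is no noise in this section. Let $\chi$ be any coloring of $Q$, and write $\chi(u)$ for the color of $[u]$. Let $a_1,\dots,a_k$ be strings, called *anchors*. We assume two oracles:

- *Color*$(u)$ returns $\chi(u)$.
- *Label*$(j,v)$ returns $f(a_jv)$.

We are also given a finite nonempty set $S$ of strings that contains every substring of each of its members, including $\lambda$.

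Procedure *Build* (Figure 1) first explores the target from the anchors, where labels are available. This gives the *inner* states of the hypothesis. It then explores from the start state, using colors only, and stops wherever it meets the color of an inner state. This gives the *outer* states. As in the variant of Angluin's algorithm in [17], closure of $S$ under suffixes makes a consistency check unnecessary.

> **Procedure *Build*$(S)$**
>
> 1. Put $(1,\lambda),\dots,(k,\lambda)$ in a queue. Until the queue is empty, remove its first pair $(j,z)$ and compute its *signature*
> $$\big(\chi(a_jz),\ (f(a_jze))_{e\in S}\big).$$
> If the signature is new, make $(j,z)$ an inner state and append $(j,z\sigma)$ to the queue for each $\sigma\in\Sigma$.
> 2. Give the inner state $(j,z)$ the label $f(a_jz)$. On $\sigma$, it moves to the inner state that has the signature of $(j,z\sigma)$.
> 3. Call a color *anchored* if some inner state has it. For each anchored color $c$, let $r(c)$ be the first such state.
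> 4. Put $\lambda$ in a queue. Until the queue is empty, remove its first string $u$ and define its *image* as follows.
>    - If $\chi(u)$ is anchored, the image is $r(\chi(u))$.
>    - Otherwise compute the signature $(\chi(ue))_{e\in S}$. If it is new, make $u$ an outer state and append $u\sigma$ to the queue for each $\sigma\in\Sigma$. The image of $u$ is the outer state with this signature.
> 5. The start state is the image of $\lambda$. An outer state $u$ is rejecting, and on $\sigma$ it moves to the image of $u\sigma$.

*Figure 1.* Procedure *Build*

**Lemma 1.** *Procedure* Build *calls each oracle at most $(k+1+n|\Sigma|)|S|$ times. The automaton $A'$ that it returns has the following properties.*

1. *$A'$ has at most $n$ states.*
2. *Suppose that $w\in S$ has a prefix $x$ with $[x]=[a_j]$ for some $j$. Then we can write $w=uv$ with $|u|\le|x|$, so that $A'$ gives $w$ the label $f(u'v)$ for some string $u'$ with $\chi(u')=\chi(u)$.*

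**Proof:** *1st Claim:* Associate the target state $[a_jz]$ with the inner state $(j,z)$, and the target state $[u]$ with the outer state $u$. Signatures depend only on target states. Hence two inner states are associated with different target states, and so are two outer states. An inner state has an anchored color and an outer state does not. The association is therefore one-to-one.

It follows that at most $k+1+n|\Sigma|$ items enter the two queues. Each item costs at most $|S|$ calls to each oracle.

*2nd Claim:* We first show that if $A'$ reads $e\in S$ from an inner state $(j,z)$, it outputs $f(a_jze)$. For $e=\lambda$ this is the definition. For $e=\sigma e'$, the next state has the signature of $(j,z\sigma)$. Since $e'\in S$, the assertion follows by induction on $|e|$.

Some inner state has the signature of $(j,\lambda)$, so $\chi(x)$ is anchored. Let $u$ be the shortest prefix of $w$ with an anchored color, and write $w=uv$. Then $|u|\le|x|$. We prove the following for each prefix $t$ of $u$, by induction on $|t|$:

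> After reading $t$, the automaton $A'$ is at the image of a string $p$ such that $\chi(pe)=\chi(te)$ whenever $te$ is a prefix of $w$.

For $t=\lambda$, take $p=\lambda$. Suppose the statement holds for a proper prefix $t$ of $u$, and let $\sigma$ be the next letter. The color $\chi(p)=\chi(t)$ is not anchored, so the image of $p$ is an outer state $p'$ with the same signature. All the strings $e$ in question are substrings of $w$ and so belong to $S$. Hence $\chi(p'e)=\chi(te)$ for all of them. On $\sigma$ the automaton moves to the image of $p'\sigma$, and the statement holds for $t\sigma$ with the string $p'\sigma$.

Taking $t=u$, we find that $A'$ is in the inner state $r(\chi(u))$ after reading $u$. Since $v\in S$, the first paragraph completes the proof. ■

## 5. Overview of the Learning Algorithm

Lemma 1 tells us what the oracles should achieve. A typical sample string should pass through the state of an anchor. Up to that point, its remaining suffix should not separate two states of the same color. The algorithm arranges this in four stages.

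1. We construct a procedure that labels any sufficiently spread list, with errors in only a small fraction of the positions (Section 6.1).
2. We draw a sample and discard its frequent strings. We cut each remaining string in two, so that both the prefixes and the suffixes form spread lists (Section 6.2).
3. We color a string according to its corrected behavior on the suffixes that begin at or before the cuts. A random threshold makes the color an exact function of the state (Section 6.3).
4. We choose the anchors at random from the prefixes. To label a continuation of an anchor, we attach that continuation to all the prefixes and correct the resulting list (Section 6.4).

As an illustration, take the second example of [20]. The target accepts the binary strings whose length is 2 modulo 3 and whose last two letters are equal. Long suffixes reveal only the length modulo 3, so we expect three colors for its five states. The anchors supply the short suffixes that tell all five states apart. The color of $\lambda$ is then anchored, and no outer state is needed.

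## 6. The Learning Algorithm

At most $H=(2n_b)^{n_b|\Sigma|}$ languages are accepted by DFAs with at most $n_b$ states. The algorithm runs $R$ rounds. Each round uses $m$ test strings, $k$ anchors and at most $T$ calls to each oracle, where
$$R=\Big\lceil\log_2\frac4\delta\Big\rceil,\qquad m=\Big\lceil\frac4\epsilon\ln(10H)\Big\rceil,\qquad k=10n_bm,\qquad T=(k+1+n_b|\Sigma|)\,m(L+1)^2.$$
Lists are corrected with accuracy $\alpha$ and failure probability $\delta'$, where
$$\alpha=\frac1{500\,n_b^4kT},\qquad \delta'=\frac{\delta}{12Rkn_bT}.$$
The correction procedure uses
$$\beta=\frac{\alpha}{6n_b^2},\qquad s=\frac{\gamma\beta^2}{2n_b},\qquad \nu=\frac{s^8}{2^{15}\lceil\ln(1/\delta')\rceil},\qquad \mu_0=\frac{\nu^2}{9|\Sigma|}.$$
Finally, the threshold for light strings and the sample size are
$$\mu=\frac{\epsilon\mu_0^2}{72|\Sigma|(L+1)^2},\qquad N_0=\Big\lceil\frac1{\mu^2}\ln\frac{16H}{\mu\delta}\Big\rceil. \tag{1}$$
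Both $1/\mu$ and $N_0$ are bounded by a polynomial in $n_b$, $|\Sigma|$, $L$, $1/\epsilon$, $1/\gamma$ and $\ln(1/\delta)$.

### 6.1. Correcting a list of strings

We place the strings of the list on the diagonal of a table, whose other cells join the beginning of one string to the end of another. For the errors in the table to average out, its rows and columns must not repeat too often.

**Observation 1.** *Let $0<\rho\le1$, and let $(w_1,\dots,w_N)$ be a $\rho^2/(9|\Sigma|)$-spread list. In polynomial time we can write $w_i=x_iy_i$ so that $(x_1,\dots,x_N)$ and $(y_1,\dots,y_N)$ are both $\rho$-spread.*

**Proof:** Put $g=\rho^2N/(9|\Sigma|)$ and $b=\lceil\rho N/3\rceil$. Each string occurs at most $g$ times in the list, and $1\le g\le\rho N/9$. For $i=1,\dots,N$, let $x_i$ be the shortest prefix of $w_i$ that has so far been chosen fewer than $b$ times. If there is none, let $x_i=w_i$.

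Each string is chosen at most $b+g\le\rho N$ times. Every nonempty chosen string extends, by one letter, a string that was chosen at least $b$ times. So there are at most $1+|\Sigma|N/b$ distinct strings among the $x_i$. A given suffix occurs with each of them at most $g$ times. It therefore occurs at most $g+\rho N/3\le\rho N$ times in all. ■

The table of correct labels has at most $n$ distinct rows. Procedure *Correct* (Figure 2) recovers most of this table by convex optimization. That alone says nothing about the diagonal, so each diagonal entry is then decided by a vote among similar rows. We write $G_i$ for the $i$th row of a matrix $G$.

> **Procedure *Correct*$(w_1,\dots,w_N)$**
>
> 1. Write $w_i=x_iy_i$, using Observation 1 with $\rho=\nu$.
> 2. Query the expert to obtain the matrix $O$ with entries $O_{ij}=\mathcal E(x_iy_j)$.
> 3. Among the matrices $G\in[-1,1]^{N\times N}$ with $\|G\|_*\le n_bN$, find one for which $\langle O,G\rangle$ is within $\gamma\beta^2N^2$ of the maximum.
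> 4. Let $J_i=\{j:\|G_j-G_i\|_1\le2\beta N\}$. Label position $i$ with $1$ if $\sum_{j\in J_i}G_{ji}>0$, and with $-1$ otherwise.

*Figure 2.* Procedure *Correct*

The feasible set in Step 3 is convex and lies between the Euclidean balls of radii $1$ and $N$ about the origin. Approximate membership in it can be tested in polynomial time. The ellipsoid method [13] therefore carries out this step deterministically in polynomial time. For a fixed expert, the output of *Correct* is thus a function of the list.

**Definition.** Let $W$ be a $\mu_0$-spread list of length $N$, cut as in Step 1. Put
$$Z_{ij}=f(x_iy_j)\big(\xi(x_iy_j)-2\gamma\big).$$
The list is **tame** if $\|Z\|\le sN$.

**Lemma 2.** *Let $W$ be a $\mu_0$-spread list.*

1. *If $W$ is chosen independently of the marks, it is tame with probability at least $1-\delta'$.*
2. *If $W$ is tame, then* Correct$(W)$ *is wrong in at most an $\alpha$ fraction of the positions.*

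**Proof:** *1st Claim:* Let
$$\Phi=N^{-4}\operatorname{tr}\big((ZZ^{\mathsf T})^2\big)=N^{-4}\sum_{i,i',j,j'}Z_{ij}Z_{ij'}Z_{i'j}Z_{i'j'}.$$
By Inequality 2, the list is tame if $\Phi\le s^4$.

Each term of the sum has absolute value at most 16. Its expectation is zero unless $x_iy_j$ equals one of $x_iy_{j'}$, $x_{i'}y_j$ and $x_{i'}y_{j'}$. Each of these three equalities holds for at most a $\nu$ fraction of the terms. Indeed, once the other indices are fixed, the first and third determine the string $y_{j'}$, and the second determines $x_{i'}$. Hence $\mathbb E\Phi\le48\nu\le s^4/2$.

Let $p_w$ be the fraction of pairs $(i,j)$ with $x_iy_j=w$. By the same reasoning $p_w\le\nu$, and so $\sum_wp_w^2\le\nu$. Changing $\xi(w)$ affects at most a $4p_w$ fraction of the terms, each by at most 32. Inequality 1, with $c_w=128p_w$, gives
$$\Pr[\Phi>s^4]\le\exp\Big(-\frac{s^8}{2^{15}\nu}\Big)\le\delta'.$$

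*2nd Claim:* Let $M_{ij}=f(x_iy_j)$. The row $M_i$ depends only on $[x_i]$, so $M$ has at most $n$ distinct rows. By Inequality 2, $\|M\|_*\le\sqrt nN$, and $M$ is feasible in Step 3. Since $M_{ij}-G_{ij}=M_{ij}|M_{ij}-G_{ij}|$ and $O_{ij}M_{ij}\ge\xi(x_iy_j)$, we have
$$\begin{aligned}
\gamma\beta^2N^2\ \ge\ \langle O,M-G\rangle&\ \ge\ \sum_{i,j}\xi(x_iy_j)\,|M_{ij}-G_{ij}|\\
&\ =\ 2\gamma\|M-G\|_1+\langle Z,M-G\rangle\\
&\ \ge\ 2\gamma\|M-G\|_1-2n_bsN^2 .
\end{aligned}\tag{2}$$
As $2n_bs=\gamma\beta^2$, it follows that $\|M-G\|_1\le\beta^2N^2$.

Call a row or column *accurate* if the absolute values of its entries in $M-G$ sum to at most $\beta N$. At most $\beta N$ rows and at most $\beta N$ columns are inaccurate. We set aside an index $i$ in any of the following cases.

- Row $i$ or column $i$ is inaccurate. There are at most $2\beta N$ such indices.
- At most $3\beta N$ rows of $M$ equal $M_i$. There are at most $3n\beta N$ such indices.
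- Some two rows of $M$ that differ in at most $2\beta N$ columns differ in column $i$. There are at most $\binom n2\cdot2\beta N\le n^2\beta N$ such indices.

In all, at most $6n^2\beta N\le\alpha N$ indices are set aside.

Let $i$ be any other index. The set $J_i$ contains every accurate row $j$ with $M_j=M_i$, so it contains more than $2\beta N$ accurate rows. Every accurate row $j\in J_i$ satisfies $\|M_j-M_i\|_1\le4\beta N$. Thus $M_j$ and $M_i$ differ in at most $2\beta N$ columns, and so $M_{ji}=M_{ii}$. Therefore
$$M_{ii}\sum_{j\in J_i}G_{ji}\ \ge\sum_{\substack{j\in J_i\\ \text{row } j\text{ accurate}}}\big(1-|G_{ji}-M_{ji}|\big)-\beta N\ >\ 2\beta N-\beta N-\beta N=0 .$$
Position $i$ receives the label $M_{ii}=f(w_i)$. ■

### 6.2. Preparing the sample

We draw $N_0$ strings from $D$ and delete all occurrences of every string that appears more than $2\mu N_0$ times. Let $W=(w_1,\dots,w_N)$ be what remains.

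**Lemma 3.** *With probability at least $1-\delta/4$, every DFA that has at most $n_b$ states and is wrong in at most $3\epsilon N_0/4$ positions of $W$ is $(\epsilon,\mu)$-good.*

**Proof:** Start with each $\mu$-light string in its own group, and merge two groups whenever their total probability is at most $\mu$. At the end, at most one group has probability $\mu/2$ or less, so there are at most $3/\mu$ groups. By Inequality 1, a given group is drawn more than $2\mu N_0$ times with probability at most $e^{-2\mu^2N_0}$. If this happens to no group, then no light string is deleted.

For a given DFA, consider the set of light strings on which it is wrong. The probability of this set exceeds its frequency in the sample by more than $\epsilon/4$ with probability at most $e^{-2\mu^2N_0}$, because $\mu\le\epsilon/4$.

Together these events have probability at most $(3/\mu+H)e^{-2\mu^2N_0}\le\delta/4$. If none of them occurs, the conclusion holds. ■

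If $N<\epsilon N_0/4$, the algorithm outputs a one-state automaton and stops. Otherwise $W$ is $(8\mu/\epsilon)$-spread, and in particular $\mu_0$-spread. By (1), we may apply Observation 1 with $\rho=\mu_0/(L+1)$. From now on $w_i=x_iy_i$ denotes the resulting cut. We form two lists.

- $X=(x_1,\dots,x_N)$.
- $V$ contains, for each $i$, one copy of every suffix of $w_i$ of length at least $|y_i|$. We say that these entries *belong to* $i$.

The list $X$ is $\mu_0$-spread. We have $N\le|V|\le(L+1)N$. A string $v$ belongs to $i$ at most once, and only if $y_i$ is one of the at most $L+1$ suffixes of $v$. So $v$ occurs in $V$ at most $(L+1)\rho N=\mu_0N$ times, and $V$ is also $\mu_0$-spread.

### 6.3. Coloring strings by their subsequent behavior

For states $q$ and $q'$, let $d(q,q')$ be the fraction of positions of $V$ whose entry separates them. This function satisfies the triangle inequality.

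At the start of a round we choose $\theta$ uniformly from the $10n_b^2$ numbers
$$5\alpha,\ 10\alpha,\ \dots,\ 50n_b^2\alpha .$$
During the round we keep a sequence of *reference strings* $p_1,p_2,\dots$, which is initially empty. The first oracle is implemented as in Figure 3.

> **Function *Color*$(u)$**
>
> 1. Compute *Correct*$(uV)$.
> 2. Return the least $j$ such that *Correct*$(uV)$ and *Correct*$(p_jV)$ differ in at most a $\theta$ fraction of the positions.
> 3. If there is no such $j$, append $u$ to the reference strings and return its index.

*Figure 3.* Function *Color*

**Lemma 4.** *Suppose that* Correct *is replaced by a procedure that returns the true labels. Then the answers to a sequence of calls to* Color *depend on the arguments only through the states that they reach. These answers agree with a coloring $\chi$ of $Q$ in which any two states of the same color are at distance at most $2\theta$.*

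**Proof:** The test in Step 2 becomes $d([u],[p_j])\le\theta$, which involves only states. Suppose that $u$ receives color $j$, and that a later argument $u'$ has $[u']=[u]$. Then $u'$ fails the tests against $p_1,\dots,p_{j-1}$ and passes the test against $p_j$, so it also receives color $j$. Two states of color $j$ are both within $\theta$ of $[p_j]$. To complete the coloring, give a new color to each state that was never reached by an argument. ■

### 6.4. Exact labels from random anchors

Figure 4 defines the second oracle and describes a complete round.

> **Procedure *Round*()**
>
> 1. Choose $\theta$ as in Section 6.3. Independently and uniformly choose *anchor indices* $t_1,\dots,t_k$ and *test indices* $i_1,\dots,i_m$ from $\{1,\dots,N\}$.
> 2. Let $a_j=x_{t_j}$, and let $S$ be the set of substrings of $w_{i_1},\dots,w_{i_m}$.
> 3. Run *Build*$(S)$ with Function *Color*. Answer *Label*$(j,v)$ with the label in position $t_j$ of *Correct*$(Xv)$.
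> 4. Abandon the round if more than $n_b$ states are created. Otherwise return the automaton that was built.

*Figure 4.* Procedure *Round*

For a fixed $v$, a random position of *Correct*$(Xv)$ is unlikely to be wrong. But *Build* chooses $v$ adaptively, so $v$ depends on the anchor. The point of the next lemma is that this dependence is weak. As long as all answers are correct, they reveal nothing about an anchor except its state, which has only $n$ possible values.

**Definition.** For given choices in Step 1, the **ideal round** is the round obtained by replacing *Correct* with the true labels. Let $K_j$ be the set of strings $v$ such that the ideal round calls *Label*$(j,v)$ for at least one value of $t_j$, with all other choices held fixed. The **relevant lists** of the round are the lists $uV$ for the calls *Color*$(u)$ of the ideal round, together with the lists $Xv$ for $v\in K_1\cup\dots\cup K_k$.

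The ideal round never consults the expert. The relevant lists are therefore independent of the marks. They are all $\mu_0$-spread.

**Definition.** A round is **safe** if the following two conditions hold.

(a) $|\theta-d(q,q')|>2\alpha$ for all states $q$ and $q'$.

(b) For every $j$ and every $v\in K_j$ such that $Xv$ is tame, *Correct*$(Xv)$ is right in position $t_j$.

**Lemma 5.** *Fix the sample, the marks and the expert.*

1. *A round has at most $2kn_bT$ relevant lists.*
2. *A round is safe with probability at least $4/5$.*
3. *A safe round whose relevant lists are all tame returns the same automaton as the ideal round.*

**Proof:** *1st Claim:* We have $|S|\le m(L+1)^2$. By Lemmas 4 and 1, the ideal round calls each oracle at most $T$ times.

Fix all the choices except $t_j$, and consider two values of $t_j$ whose anchors reach the same state. By induction on the calls, the two ideal rounds have the same queue contents and receive the same answers. For *Label* this holds because $f(a_jv)$ depends only on $[a_j]$ and $v$. For *Color* it holds by Lemma 4. In particular, both rounds make the same calls to *Label*. Hence $|K_j|\le nT$, and there are at most $T+knT\le2kn_bT$ relevant lists.

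*2nd Claim:* There are at most $n^2$ distances $d(q,q')$. Each is within $2\alpha$ of at most one possible value of $\theta$. So (a) fails with probability at most $1/10$.

The set $K_j$ is determined by the choices other than $t_j$. Fix those choices, and take $v\in K_j$ with $Xv$ tame. By Lemma 2, the wrong positions of *Correct*$(Xv)$ form a fixed set of size at most $\alpha N$. The index $t_j$ falls in this set with probability at most $\alpha$. So (b) fails with probability at most $knT\alpha\le1/10$.

*3rd Claim:* Suppose that the real and ideal rounds agree up to some call. If the call is *Label*$(j,v)$, then $v\in K_j$, and the answer is correct by (b).

If the call is *Color*$(u)$, then $uV$ and all the lists $p_jV$ are relevant, and hence tame. By Lemma 2, each fraction computed in Step 2 of *Color* is within $2\alpha$ of $d([u],[p_j])$. By (a), the two numbers lie on the same side of $\theta$. Both rounds therefore return the same color and keep the same reference strings. ■

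## 7. Putting it all together

The complete algorithm prepares the sample as in Section 6.2 and runs $R$ independent rounds. It computes *Correct*$(W)$, and keeps those returned automata that disagree with these labels in at most $\epsilon N/2$ positions. Among them it outputs one with the fewest states. If it keeps none, it outputs a one-state automaton.

It remains to show that an ideal round is usually accurate.

**Lemma 6.** *Fix the sample. The ideal round returns an automaton with at most $n$ states. With probability at least $7/10$, this automaton is wrong in at most $\epsilon N/4$ positions of $W$.*

**Proof:** The bound on the size follows from Lemmas 4 and 1. We show that each of the following events fails with probability at most $1/10$.

1. For every test index $i$, there is an anchor $a_j$ with $[a_j]=[x_i]$.
2. No entry of $V$ that belongs to a test index separates two states at distance at most $2\theta$.
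3. Every DFA with at most $n_b$ states that is right on $w_{i_1},\dots,w_{i_m}$ is wrong in at most $\epsilon N/4$ positions of $W$.

Let $\pi_q$ be the fraction of indices $i$ with $[x_i]=q$. The first event fails with probability at most
$$m\sum_q\pi_q(1-\pi_q)^k\le\frac{mn}{k}\le\frac1{10}.$$

Two states at distance at most $2\theta$ are separated in at most $2\theta(L+1)N$ positions of $V$. There are at most $n^2/2$ pairs of distinct states. So the fraction of indices to which such a position belongs is at most
$$n^2\theta(L+1)\le50n_b^4\alpha(L+1)=\frac{L+1}{10kT}\le\frac1{10m}.$$
This gives the bound for the second event.

The third event fails with probability at most $He^{-\epsilon m/4}\le1/10$, by the usual Occam argument [7].

Suppose that all three events occur, and let $i$ be a test index. By the first event and Lemma 1, we have $w_i=uv$ with $|u|\le|x_i|$, and the automaton gives $w_i$ the label $f(u'v)$, where $\chi(u')=\chi(u)$. The suffix $v$ belongs to $i$, and $d([u],[u'])\le2\theta$ by Lemma 4. By the second event, $f(u'v)=f(uv)=f(w_i)$. The automaton is therefore right on all the test strings, and the third event completes the proof. ■

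We can now prove the main theorem.

**Theorem 1.** *Let the target have $n\le n_b$ states, let $D$ be any distribution on strings of length at most $L$, and let $\mathcal E$ be a fallible expert. With probability at least $1-\delta$, the algorithm outputs an $(\epsilon,\mu)$-good DFA with at most $n$ states, where $\mu$ is given by (1). The running time and $1/\mu$ are bounded by a polynomial in $n_b$, $|\Sigma|$, $L$, $1/\epsilon$, $1/\gamma$ and $\ln(1/\delta)$.*

**Proof:** A round is abandoned once it exceeds $n_b$ states, so it always calls each oracle at most $T$ times. Every list passed to *Correct* has at most $(L+1)N_0$ entries, each of length $O(L+n_b)$. The running time is therefore polynomial.

The conclusion of Lemma 3 fails with probability at most $\delta/4$. If it holds and $N<\epsilon N_0/4$, then the one-state output is $(\epsilon,\mu)$-good. So fix a sample with $N\ge\epsilon N_0/4$.

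Consider $W$ together with the relevant lists of all the rounds. By Lemma 5 there are at most $3Rkn_bT$ such lists, and they are independent of the marks. By Lemma 2, they are all tame except with probability $3Rkn_bT\delta'=\delta/4$.

Call a round *successful* if it is safe and its ideal automaton is wrong in at most $\epsilon N/4$ positions of $W$. For any fixed marks and expert, the rounds are independent. By Lemmas 5 and 6, each is successful with probability at least $1/2$. So some round is successful except with probability $2^{-R}\le\delta/4$.

With probability at least $1-3\delta/4$, none of these three failures occurs. In that case, by Lemma 5, a successful round returns its ideal automaton, which has at most $n$ states. The labels *Correct*$(W)$ are wrong in at most $\alpha N\le\epsilon N/4$ positions, so this automaton is kept. Hence the output has at most $n$ states. Like every automaton that is kept, the output is wrong in at most $3\epsilon N/4$ positions of $W$. By Lemma 3 it is $(\epsilon,\mu)$-good. ■

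Under $D_L$, every string has probability at most $|\Sigma|^{-L}$, and so every string is light when $|\Sigma|^L\ge1/\mu$. This gives the following strengthening of the main theorem of [20].

**Corollary 1.** *There is an absolute constant $c$ such that the following holds whenever*
$$L\ge c\log_{|\Sigma|}\frac{n_b|\Sigma|L\ln(2/\delta)}{\epsilon\gamma}.$$
*In polynomial time, and with probability at least $1-\delta$, the algorithm outputs a DFA that has at most $n$ states and has error at most $\epsilon$ under $D_L$.*

A logarithmic lower bound on $L$ is also needed in [20], whose algorithm gives a default label to all strings below a logarithmic length.

The bound $n$ cannot be lowered. Let the target accept when the number of occurrences of some fixed letter is divisible by $n$. For large $L$, each half of a random string of length $L$ has each residue with probability at least $1/(2n)$. In an automaton with fewer than $n$ states, two residues of the first half have the same most likely state. Each of them occurs together with that state with probability at least $1/(2n^2)$. The second half separates the two residues with probability at least $1/(2n)$. Since length $L$ carries at least half the mass of $D_L$, the error is at least $1/(8n^3)$.

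## 8. Heavy Strings Revisited

When all labels come from the expert, some exemption for heavy strings is unavoidable. As noted in [20], the distribution might be concentrated on a single string. One might hope to remove the exemption when the random examples are labeled correctly and only the queries are unreliable. For small hypotheses, the next theorem rules this out. Its proof adapts the familiar encoding of graph coloring as a consistency problem.

**Theorem 2.** *Fix $c\ge1$. Suppose that an algorithm, running in time polynomial in $n_b$, $|\Sigma|$, $1/\epsilon$ and $1/\gamma$, has the following guarantee for every target with at most $n_b$ states and every distribution on strings of length two. Given correctly labeled examples and an expert that errs independently with probability $1/2-\gamma$, it outputs, with probability at least $2/3$, a DFA with at most $n_b^c$ states and error at most $\epsilon$. Then $\mathrm{NP}=\mathrm{RP}$.*

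**Proof:** Take a graph with vertices $1,\dots,g$ and $h\ge1$ edges. Let $\Sigma$ consist of the vertices and the edges. For each edge $e=\{a,b\}$ with $a<b$, label the string $ae$ positive and the string $be$ negative. Let $D$ be uniform on these $2h$ strings, and put $\epsilon=1/(3h)$ and $\gamma=1/(20gh)$.

A proper coloring with $\kappa$ colors gives a target with $\kappa+3$ states that has these labels. From the start state, a vertex leads to a state representing its color. From there, an edge leads to the accepting state if its smaller endpoint has that color. All other transitions lead to a rejecting sink.

This target accepts at most $gh$ strings. Its expert can therefore be coupled with the expert for the empty language so that the two agree everywhere, except with probability $2\gamma gh=1/10$. We can simulate the latter expert, and the labeled examples, without knowing the coloring.

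Run the learner on this simulation with $n_b=\kappa+3$, stopping it at its time bound. With probability at least $1/2$, it outputs a DFA with at most $(\kappa+3)^c$ states that is right on all $2h$ strings. Color each vertex by the state that it reaches in this DFA. This coloring is proper.

Try every $\kappa\le g$ and keep the best proper coloring found, including the trivial one. If the chromatic number is $\kappa_0$, then with probability at least $1/2$ we use at most
$$\min\{g,(\kappa_0+3)^c\}\le4\kappa_0\,g^{1-1/c}$$
colors. Zuckerman [22] proved that, for every fixed $c'>0$, it is NP-hard to approximate the chromatic number of a $g$-vertex graph within a factor of $g^{1-c'}$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$. ■

With an expert who never errs, Angluin's algorithm performs this task for $c=1$. Theorem 2 also shows that our result cannot be reached by the usual route through equivalence queries. A polynomial time exact learner for fallible DFAs whose equivalence queries all had at most $n$ states would give, by sampling, an algorithm of the kind just excluded.

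## 9. Extensions and Further Research

Theorem 1 extends to experts whose errors have limited independence, to experts who also tell some deliberate lies, and to the case of correctly labeled examples. We describe the changes needed in each case.

### 9.1. Four-wise Independent Errors

Independence of the marks was used only in the first claim of Lemma 2. The estimate $\mathbb E\Phi\le48\nu$ needs only four-wise independence. Since $\Phi\ge0$, Markov's inequality proves that claim if we set $\nu=\delta's^4/48$. Theorem 1 therefore holds for four-wise independent marks, with polynomial dependence on $1/\delta$ in place of $\ln(1/\delta)$.

### 9.2. Additional Lies

Suppose that the expert may also be wrong on at most $\ell$ unmarked strings of its choice, where $\ell\ge1$ is known. These strings fill at most $\ell\nu N^2$ cells of the table in *Correct*. They lower the last expression in (2) by at most $4\ell\nu N^2$.

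Decrease $\nu$, if necessary, to $\gamma\beta^2/(8\ell)$, and halve the tolerance in Step 3 of *Correct*. Then (2) still gives $\|M-G\|_1\le\beta^2N^2$, and the rest of the proof is unchanged. The running time and $1/\mu$ become polynomial in $\ell$ as well. The hypothesis still has at most $n$ states.

### 9.3. Correctly Labeled Examples

Every heavy string appears in the sample, except with probability $\mu^{-1}e^{-\mu N_0}\le\delta/4$. If the examples come with correct labels, we can store them in a table and consult it before the automaton. With probability at least $1-\delta$, the resulting hypothesis has error at most $\epsilon$ under all of $D$. It consists of a DFA with at most $n$ states and a table of polynomial size. By Theorem 2, the table cannot be dispensed with unless $\mathrm{NP}=\mathrm{RP}$.

### 9.4. Further Research

The main question left open is efficiency. Most of our running time comes from correcting whole lists to high accuracy. A direct implementation of the two oracles for a constant error rate might be much faster.

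The proof of Theorem 2 uses a large alphabet and an error rate that tends to $1/2$. We do not know whether the same hardness holds for a binary alphabet and a fixed error rate. It would also be interesting to know whether tree automata and weighted automata can be learned from a fallible expert with no increase in size.
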